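# HOW MANY COLORS DOES AN MDP NEED?

Claude

*Autonomous unpublished manuscript*

**Tight Bounds for Local Action Aggregation and Action Selection**

**Keywords:** Markov decision process, action aggregation, similarity, diameter, convex approximation

**Abstract:** Error bounds for action aggregation start from a given coloring of the actions. We ask how many colors the best coloring needs, if each state must be colored without knowledge of the rest of the Markov decision process (MDP). We also ask how many representative actions a state must keep if only the optimal average reward has to be preserved. For actions with $d$ possible outcomes, we determine both numbers jointly in the number of states $n$, the diameter $D$ and the accuracy $\varepsilon$, up to factors depending only on $d$. For unrestricted MDPs on a fixed number $n\ge3$ of states, the answers are $\Theta(\varepsilon^{-n}\log^{n-1}D)$ colors and $\Theta(\varepsilon^{-(n-1)/2}\log^{n-2}D)$ representatives. For fixed $d\ge 3$, both numbers grow with $n$ until $n\approx\sqrt D$, where their dependence on the diameter becomes $D^{(d-1)/2}$ and $D^{(d-2)/4}$. A number of representatives independent of the diameter suffices exactly when $d\le2$.

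## 1 INTRODUCTION

A large action set becomes easier to handle when similar actions are merged. In the model of (Ortner, 2010), actions of one state may share a *color* if their rewards differ by less than $\theta_r$ and their transition probabilities by less than $\theta_p$ in the $1$-norm. Merging them changes the average reward of a policy with mixing time $\kappa$ by less than $\theta_r+(\kappa-1)\theta_p$. The same paper shows that, when mixing is slow, very close actions can lead to very different average rewards.

This leaves open whether the difficulty comes from the $1$-norm or from aggregation itself. We therefore allow *any* notion of similarity and count the colors needed for error $\varepsilon$. We retain one feature of the model: the coloring is *local*, meaning that it depends only on the actions of the state in question. Local colorings are needed whenever actions have to be grouped before their environment is known. We also study the weaker task of locally selecting *representatives* that preserve the optimal average reward.

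Suppose that there are at most $n$ states and that each action is a reward together with a distribution over $d$ outcomes. Let $D$ bound the passage times of the policy under consideration (for colors), or the diameter of the MDP (for representatives). Put
$$m:=\min\{n,\sqrt D\},\qquad L:=1+\log_2(D/m^2).$$
We prove matching upper and lower bounds of the following orders, per state.

| | Colors | Representatives |
|---|---|---|
| $d=2$ | $\varepsilon^{-2}mL$ | $\min\{1/\varepsilon,\sqrt{(\log D)/\varepsilon}\}$ |
| fixed $d\ge3$ | $\varepsilon^{-d}(mL)^{d-1}$ | $\varepsilon^{-(d-1)/2}(\sqrt m\,L)^{d-2}$ |
| all MDPs, fixed $n\ge3$ | $\varepsilon^{-n}\log^{n-1}D$ | $\varepsilon^{-(n-1)/2}\log^{n-2}D$ |

The closest earlier bounds replace the mixing time by the diameter or the bias span (Ortner et al., 2014; Ortner, 2024). A discounted analogue for grouped actions is given by (Li et al., 2023). Bounds of this kind lead to $O(\varepsilon^{-d}D^{d-1})$ colors. Combined with optimal polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975) at each reward level, they give $O(\varepsilon^{-d/2}D^{(d-2)/2})$ representatives. Our results halve both exponents of $D$, make the dependence polylogarithmic for fixed $n$, and show that no further improvement is possible.

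Related questions have been studied under other assumptions. Quantization of continuous actions under regularity conditions is treated by (Saldi et al., 2013). Representative actions for a distribution of environments are considered by (Zhou and Mannor, 2025). Summaries of a component in an unknown context are used in model checking (Watanabe et al., 2024). We know of no earlier matching bounds for arbitrary action sets and worst-case environments.

Section 2 constructs the coloring, Section 3 selects the representatives, and Section 4 proves the lower bounds.

## 2 LOCAL COLORINGS

Let $d\ge2$, put $k:=d-1$, and let $\Delta_d$ be the set of distributions on $\{1,\dots,d\}$. An *MDP with $d$ outcomes* has a finite state set $S$. Each state $s$ has distributions $\psi_{s,1},\dots,\psi_{s,d}$ on $S$ and a finite nonempty action set $A(s)\subset[0,1]\times\Delta_d$. The action $(r,p)$ gives mean reward $r$, and the next state has distribution $\sum_ip_i\psi_{s,i}$.

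This covers MDPs with at most $d$ successors per state, as well as linear MDPs with simplex features. Every MDP on $\{1,\dots,n\}$ is covered by the *tabular case*, where $d=n$ and $\psi_{s,i}$ is the point mass at $i$.

Policies are stationary and deterministic. The average reward of a policy $\pi$ from a given initial state is its mean reward under some stationary distribution of $\pi$. We denote it by $\rho(\pi)$, and statements about it refer to every initial state. The *diameter* is the maximum, over pairs of distinct states, of the smallest mean passage time achievable from one to the other.

For $h:S\to\mathbb R$ write
$$g_{s,i}:=\psi_{s,i}\cdot h-h(s).$$
If the diameter is at most $D$, the optimal average reward $\rho^*$ is independent of the initial state, and there is an $h$ with
$$\rho^*=\max_{(r,p)\in A(s)}(r+p\cdot g_s)\quad\text{for all }s,\qquad \max h-\min h\le D \tag{1}$$
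(Puterman, 1994; Bartlett and Tewari, 2009).

A *local rule* knows $d,n,D,\varepsilon$, the state $s$ and the set $A(s)$, but nothing else about the MDP.

**Definition 1.** *$C_d(n,D,\varepsilon)$ is the least number of colors per state with which a local rule can guarantee the following in every MDP with $d$ outcomes and at most $n$ states. If all mean passage times between distinct states under $\pi$ are at most $D$, and $\pi'$ chooses the same color as $\pi$ in each state, then $|\rho(\pi)-\rho(\pi')|\le\varepsilon$.*

Throughout, $n,D\ge2$ and $0<\varepsilon\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $d$.

### 2.1 Construction

A probability $x$ will be resolved to accuracy $\varepsilon\gamma(x)$, where
$$\gamma(x):=\frac xm+\sqrt{\frac xD}+\frac1D .$$
The three terms correspond to three familiar tools: entrywise relative perturbation bounds (O'Cinneide, 1993), total variance arguments (Azar et al., 2013), and the $1$-norm bound.

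Split $A(s)$ into $d$ *parts* according to the index $o$ of a largest coordinate of $p$. Within a part, describe an action by $(r,x)$, where $x=(p_i)_{i\ne o}\in[0,1]^k$. Divide the range of $r$ into intervals of length at most $\varepsilon$. Divide the range of each $x_i$ at the points
$$t_0=0,\qquad t_{j+1}=t_j+\varepsilon\gamma(t_j).$$
The color of an action records its part and the intervals containing its coordinates.

Since $t_{j+1}\le\frac52t_j+\frac3{2D}$, we have $\gamma(t_{j+1})\le4\gamma(t_j)$. Each complete interval therefore contributes at least $\varepsilon/4$ to
$$\int_0^1\frac{dx}{\gamma(x)}\le\int_0^{m^2/D}\sqrt{\frac Dx}\,dx+\int_{m^2/D}^1\frac mx\,dx\le2mL .$$
Thus the number of colors is $\lesssim\varepsilon^{-1}(mL/\varepsilon)^k$.

### 2.2 Analysis

Within the part with index $o$,
$$r+p\cdot g_s=g_{s,o}+r+f\cdot x,\qquad f_i:=g_{s,i}-g_{s,o}. \tag{2}$$
Because $\gamma$ is increasing and $p_o$ is a largest coordinate, every action of this part satisfies
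$$\sum_{i\ne o}|f_i|\gamma(x_i)\le d\sum_{i=1}^d|g_{s,i}|\gamma(p_i). \tag{3}$$
The right-hand side can be large in individual states, but the next lemma controls its stationary mean.

**Lemma 2.** *Let $|S|\le n$ and $\max h-\min h\le D$. Consider a policy with outcome distributions $q_s$ and a stationary distribution $\nu$. Put*
$$\Gamma:=\sum_s\nu(s)|q_s\cdot g_s|,\qquad W_s:=\sum_i|g_{s,i}|\gamma(q_{s,i}).$$
*Then $\sum_s\nu(s)\,q_s\cdot g_s=0$ and $\sum_s\nu(s)W_s\le3d\max\{1,\Gamma\}$.*

*Proof.* Let $X,X'$ be consecutive states of the stationary chain, and let $H:=h(X')-h(X)$. Then $\mathbb E[H\mid X=s]=q_s\cdot g_s$ and $\mathbb EH=0$, which is the first claim. Translate $h$ so that $|h|\le D/2$. By stationarity,
$$\mathbb EH^2=-2\,\mathbb E[h(X)H]\le D\Gamma .$$

Next fix a state $u$ and put $\varphi:=|h-h(u)|$. For $s\neq u$, Jensen's inequality gives $\mathbb E[\varphi(X')\mid X=s]\ge\varphi(s)-|q_s\cdot g_s|$. Hence
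$$0=\mathbb E[\varphi(X')-\varphi(X)]\ge\mathbb E\big[|H|\mathbf 1_{X=u}\big]-\Gamma .$$
Summing over $u$ gives $\mathbb E|H|\le n\Gamma$. Together with the second moment bound, this yields $\mathbb E|H|\le m\max\{1,\Gamma\}$.

By Jensen's inequality again, $\sum_iq_{s,i}|g_{s,i}|^t\le\mathbb E[|H|^t\mid X=s]$ for $t=1,2$. Using Cauchy–Schwarz for the middle term of $\gamma$ and $|g_{s,i}|\le D$ for the last, we obtain
$$\sum_s\nu(s)W_s\le\frac{\mathbb E|H|}m+\sqrt{\frac{d\,\mathbb EH^2}D}+d\le3d\max\{1,\Gamma\}.\qquad\square$$

**Theorem 3.** $C_d(n,D,\varepsilon)\lesssim\varepsilon^{-d}(mL)^{d-1}$.

*Proof.* Let $\pi,\pi'$ be as in Definition 1. Take $h$ from (1) for the MDP containing only the actions of $\pi$. Write $\pi'(s)=(r_s,q_s)$, let $\nu$ be stationary for $\pi'$, and put
$$e_s:=r_s+q_s\cdot g_s-\rho(\pi),\qquad E:=\sum_s\nu(s)|e_s| .$$
By the construction, (2) and (3), we have $|e_s|\le\varepsilon(1+dW_s)$. Also $\Gamma\le1+E$, so Lemma 2 gives $E\le4d^2\varepsilon(1+E)$. If $8d^2\varepsilon\le1$, it follows that
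$$\Big|\sum_s\nu(s)r_s-\rho(\pi)\Big|=\Big|\sum_s\nu(s)e_s\Big|\le E\le8d^2\varepsilon .$$
Running the construction with $\varepsilon/(8d^2)$ proves the theorem. $\square$

*Remark.* The proof uses $D$ only as a bound on the span of $h$. For an ergodic policy this span is at most Kemeny's constant (Ortner, 2024), which is the mixing time $\kappa$ used in (Ortner, 2010). For fixed $n$, aggregation error $\varepsilon$ is therefore achievable with $O(\varepsilon^{-n}\log^{n-1}\kappa)$ colors, where the $1$-norm bound calls for order $\varepsilon^{-n}\kappa^{n-1}$.

## 3 REPRESENTATIVE ACTIONS

If only the optimal average reward matters, a discarded action need not resemble any retained one. It is enough that, in each environment, some retained action is almost as good.

**Definition 4.** *$R_d(n,D,\varepsilon)$ is the least $N$ for which a local rule can select sets $B(s)\subseteq A(s)$ of size at most $N$ with the following guarantee. In every MDP with $d$ outcomes, at most $n$ states and diameter at most $D$, some policy using only the sets $B(s)$ has average reward at least $\rho^*-\varepsilon$.*

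### 3.1 Construction

We select from each of the $d$ parts separately. By (2), the task is to approximate the maximum of $r+f\cdot x$ for all $f$ at once. Our basic tool is a version, for boxes, of the argument of (Dudley, 1974) and (Bronshtein and Ivanov, 1975).

**Lemma 5.** *Let $Z,Y\subset\mathbb R^d$ lie in axis-parallel boxes with side lengths $\alpha_i$ and $\beta_i$, respectively, with $Z$ finite. For $\eta>0$ there is a subset $Z'\subseteq Z$ with*
$$|Z'|\lesssim\prod_i\big(1+\sqrt{\alpha_i\beta_i/\eta}\big)$$
*and $\max_{z\in Z'}y\cdot z\ge\max_{z\in Z}y\cdot z-\eta$ for all $y\in Y$.*

*Proof.* Choose a maximizer $z(y)$ for each $y$. For coordinates with $\alpha_i\beta_i>0$ put
$$\Phi_i(y):=\sqrt{\alpha_i/\beta_i}\;y_i+\sqrt{\beta_i/\alpha_i}\;z_i(y).$$
This ranges over an interval of length at most $2\sqrt{\alpha_i\beta_i}$. Optimality of $z(y')$ and the inequality $uv\le(u+v)^2/4$ give
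$$y\cdot(z(y)-z(y'))\le(y-y')\cdot(z(y)-z(y'))\le\tfrac14\|\Phi(y)-\Phi(y')\|_2^2 .$$
Coordinates with $\alpha_i\beta_i=0$ contribute nothing to the middle expression. Cover the range of $\Phi$ by cubes of side $2\sqrt{\eta/d}$, and keep one $z(y')$ for each cube that is met. $\square$

**Proposition 6.** *Let $Z\subset[0,1]\times[0,1]^k$ be finite and nonempty. There is a subset $B\subseteq Z$ such that, for each $f\in[-D,D]^k$, some $(r,x)\in B$ satisfies*
$$r+f\cdot x\ge\max_{(r',x')\in Z}(r'+f\cdot x')-d\varepsilon\Big(1+\sum_i|f_i|\gamma(x_i)\Big), \tag{4}$$
*and*
$$|B|\lesssim\begin{cases}\min\{1/\varepsilon,\sqrt{(\log D)/\varepsilon}\}&\text{if }k=1,\\ \varepsilon^{-k/2}(\sqrt m\,L)^{k-1}&\text{if }k\ge2.\end{cases}$$

*Proof for $k=1$.* Keeping the smallest and the largest $x$ in each reward interval of length $\varepsilon$ gives the bound $1/\varepsilon$. For the other bound we may assume $\log D\le1/\varepsilon$.

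Lemma 5 handles $|f|\le1$ with $\lesssim\varepsilon^{-1/2}$ points. For $t=1,\dots,\lceil\log_2D\rceil$, let $Z_t$ consist of one maximizer for each $f\in(2^{t-1},2^t]$. The reward of the maximizer is nonincreasing in $f>0$. Hence the lengths $\alpha_t$ of the reward ranges of the sets $Z_t$ sum to at most $1$.

Apply Lemma 5 to $Z_t$ and the vectors $(1/f,1)$, with $\eta=\varepsilon2^{-t}$. This gives loss at most $\varepsilon$ in $r+fx$ with $\lesssim1+\sqrt{\alpha_t/\varepsilon}$ points. By Cauchy–Schwarz, the total is $\lesssim\sqrt{(\log D)/\varepsilon}$. Negative $f$ are treated symmetrically. $\square$

*Proof for $k\ge2$.* We use a logarithmic grid, as is done for approximate Pareto sets (Papadimitriou and Yannakakis, 2000).

**Cells and chains.** Let $J:=\lfloor\log_2D\rfloor$. Define $I_t:=(2^{-t-1},2^{-t}]$ for $0\le t<J$, and $I_J:=[0,2^{-J}]$. Put
$$m_t:=\min\{m,\sqrt{D2^{-t}}\}\in[1,m].$$
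For $x\in I_t$ we have $2^{-t}\le2x+2/D$, and so
$$2^{-t}/m_t\le2\gamma(x). \tag{5}$$
A *cell* is a product of these intervals, indexed by $j\in\{0,\dots,J\}^k$.

At the cost of a factor $2^k$, fix $\sigma\in\{-1,1\}^k$ and consider only $f$ with all $\sigma_if_i\ge0$. The cells are partitioned into maximal *chains* $j,\ j-\sigma,\ j-2\sigma,\dots$. At most $k(t+1)^{k-1}$ chains meet $\{0,\dots,t\}^k$, because the last cell of a chain in this cube lies on one of $k$ faces.

For each $f$ fix a maximizer $(r,x)$. If $x$ lies in cell $j$, we say that $f$ *belongs to* $j$, and put
$$y_i:=f_i2^{-j_i},\qquad b:=\max_i|y_i| .$$
If $(r',x')\in Z$ lies at least two cells further along the chain, then $\sigma_i(x'_i-x_i)\ge2^{-j_i}/4$ for all $i$. Optimality of $(r,x)$ therefore gives
$$r'\le r-b/4. \tag{6}$$
When applying Lemma 5 within cell $j$, we multiply each $x_i$ by $2^{j_i}$. The points then lie in the unit cube, and the objective becomes $(1,y)$. We treat three ranges of $b$ and take the union of the selected sets.

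**(i) $b\le\varepsilon$.** For each chain and each reward interval of length $\varepsilon$, keep one point from the last cell that contains a point with reward in this interval. The point $(r',x')$ kept for the maximizer $(r,x)$ satisfies $r'\ge r-\varepsilon$ and $\sigma_i(x_i'-x_i)\ge-2^{-j_i}$. The loss is at most $\varepsilon+kb\le d\varepsilon$. This takes $\lesssim(J+1)^{k-1}/\varepsilon$ points.

**(ii) $\varepsilon<b\le4$.** For each cell $j$ to which such an $f$ belongs, let $b_j$ be the supremum of the corresponding values of $b$. Lemma 5 achieves loss $\varepsilon$ in this cell with
$$\lesssim(b_j/\varepsilon)^{k/2}\lesssim b_j\,\varepsilon^{-k/2}$$
points, since $k\ge2$.

Along one chain, choose one $f$ for each of these cells, and separate the cells in even and odd positions. In either group (6) telescopes, so the values of $b$ other than the last sum to at most $4$. The last is also at most $4$. Hence $\sum_jb_j\le16$ along each chain.

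Ranges (i) and (ii) thus need $\lesssim\varepsilon^{-k/2}(J+1)^{k-1}$ points. This is within the claimed bound, because $J+1\le L+2\log_2m\lesssim\sqrt m\,L$.

**(iii) $b>4$.** Call a cell *active* if such an $f$ belongs to it. By (6), each chain has at most two active cells. Fix an active cell $j$, choose $i^*$ with $j_{i^*}$ maximal, and put
$$\theta:=\sqrt{m_{j_{i^*}}/m}\in[m^{-1/2},1].$$
By (5), a point of this cell satisfies (4) if its loss is at most
$$\varepsilon\max\Big\{1,\frac bm,\frac{|y_{i^*}|}{\theta^2m}\Big\}.$$
Call $f$ *of the first kind* if $|y_{i^*}|\ge\theta b$, and put $\mu:=\theta m$. Otherwise $f$ is *of the second kind*, and we put $\mu:=m$. In both cases $\mu\ge1$, and loss $\varepsilon\max\{1,b/\mu\}$ is allowed.

Sort the vectors of each kind by an index $l$ with $|y_l|=b$, by the sign of $y_l$, and by the largest power of two $Q\le\min\{b,\mu\}$. In each class apply Lemma 5 to the objectives $(1/b,y/b)$ with $\eta=\varepsilon/(2Q)$. The resulting loss $b\eta$ is allowed, since $2Q>\min\{b,\mu\}$. The reward coefficient lies in $[0,1/Q]$, coordinate $l$ is constant, and the other $k-1$ coordinates lie in $[-1,1]$.

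A class of the first kind therefore needs $\lesssim\varepsilon^{-k/2}Q^{(k-1)/2}$ points, where $1\le Q\le\theta m$. For the second kind, $l\ne i^*$ and coordinate $i^*$ lies in $[-\theta,\theta]$. Such a class needs $\lesssim\varepsilon^{-k/2}Q^{(k-2)/2}(1+\sqrt{\theta Q})$ points, where $1\le Q\le m$. Sum over $Q$ and use $1+\log m\lesssim m^{1/4}\le\sqrt{\theta m}$. The cell needs
$$\lesssim\varepsilon^{-k/2}m^{(k-1)/2}\sqrt\theta$$
points in total.

It remains to sum $\sqrt\theta$ over the active cells. If the largest index of a cell is $t$, then $\sqrt\theta=\min\{1,2^{-(t+1-L)/8}\}$. At most $2k(t+1)^{k-1}$ active cells have all indices at most $t$. The sum is thus at most
$$2kL^{k-1}+\sum_{t>L-1}2k(t+1)^{k-1}2^{-(t+1-L)/8}\lesssim L^{k-1}.\qquad\square$$

### 3.2 Analysis

Let $B(s)$ be the union of the sets given by Proposition 6 for the parts of $A(s)$, and take $h$ from (1). The vectors $f$ in (2) then lie in $[-D,D]^k$. In each state apply (4) to the part containing a maximizing action. By (3), we obtain $(r_s,q_s)\in B(s)$ with
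$$\rho^*-d\varepsilon(1+dW_s)\le r_s+q_s\cdot g_s\le\rho^* .$$

Let $\nu$ be stationary for the resulting policy. The right inequality gives $q_s\cdot g_s\le1$. These numbers have mean zero under $\nu$, so $\Gamma\le2$. Averaging the left inequality and applying Lemma 2 yields
$$\sum_s\nu(s)r_s\ge\rho^*-d(1+6d^2)\varepsilon .$$
Rescaling $\varepsilon$ proves the following.

**Theorem 7.** *We have $R_2(n,D,\varepsilon)\lesssim\min\{1/\varepsilon,\sqrt{(\log D)/\varepsilon}\}$, and for $d\ge3$*
$$R_d(n,D,\varepsilon)\lesssim\varepsilon^{-(d-1)/2}(\sqrt m\,L)^{d-2}.$$

## 4 LOWER BOUNDS

**Theorem 8.** *For each $d\ge2$ there are $D_0,\varepsilon_0>0$ such that, for all $n\ge3$, $D\ge D_0$ and $\varepsilon\le\varepsilon_0$, the bounds of Theorems 3 and 7 hold with $\asymp$ in place of $\lesssim$. For $n=d\ge2$, the lower bounds hold even if the rule only has to work in the tabular case.*

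We first show how an environment can turn a linear inequality between actions into a loss of average reward. We then construct large action sets separated by such inequalities.

### 4.1 Environments

Fix $K:=56d$, an integer $\ell\ge1$, and numbers $\tau\in(0,1]$ and $\delta\in(0,\frac18]$. Let $a^*=(r^*,p^*)$ be an action with all $p_i^*\ge\tau$. A *test* for $a^*$ is a vector $f\in\mathbb R^d$ with
$$f\cdot p^*=0,\qquad\sum_i|f_i|p_i^*\le K\ell .$$
The test *rejects* $(r,p)$ if
$$F(r,p):=r-r^*+f\cdot p\le-\delta .$$

The following environment resembles the counter with slowly exited end states of (Hellman and Cover, 1970).

**Lemma 9.** *Let $A$ be an action set, and let $a_1,\dots,a_\ell\in A$ have tests $f_1,\dots,f_\ell$. There is an MDP on states $s_0,\dots,s_{\ell+1}$, with $A(s_j)=A$ for $1\le j\le\ell$ and one action in each end state, such that:*

*(a) the policy $\pi$ with $\pi(s_j)=a_j$ has all mean passage times $\lesssim\ell^2/\tau$;*

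*(b) $\rho(\pi)-\rho(\pi')\gtrsim\delta$ whenever $f_j$ rejects $\pi'(s_j)$ for all $1\le j\le\ell$.*

*Proof.* Write $a_j=(r_j,p_j)$, and put
$$G:=5K\ell/\tau,\qquad v_{j,i}:=f_{j,i}+\tfrac12-r_j+\delta .$$
Then $|v_{j,i}|\le2G/5$. Outcome $i$ in $s_j$ leads to $s_{j+1}$ with probability $(\ell+v_{j,i}^+)/G$, to $s_{j-1}$ with probability $(\ell+v_{j,i}^-)/G$, and otherwise to $s_j$. Here $v^\pm$ denotes the positive and negative part. States $s_0$ and $s_{\ell+1}$ have rewards $0$ and $1$. Each moves to its neighbor with probability $1/(2G)$ and otherwise stays.

Take $h(s_j):=jG$. Then $r+p\cdot g_s$ equals $\frac12$ in the end states, and $\frac12+\delta+F_j(r,p)$ in an inner state $s_j$. Averaging under stationary distributions gives
$$\rho(\pi')\le\tfrac12,\qquad\rho(\pi)=\tfrac12+\delta\sum_{j=1}^\ell\nu(s_j),$$
where $\nu$ is the stationary distribution of $\pi$.

Under $\pi$, the probabilities $U_j,V_j$ of moving up and down from an inner state lie in $[\ell/G,(K+2)\ell/G]$ and differ by at most $1/G$. Let $\phi_j$ be the stationary flow from $s_j$ to $s_{j+1}$. By detailed balance $\phi_j/\phi_{j-1}=U_j/V_j$, so all flows agree within a factor $(1+1/\ell)^\ell\le e$.

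Each inner state consequently has mass $\asymp\phi_0G/\ell$, and each end state has mass $\asymp\phi_0G$. Hence $\phi_j\asymp1/G$ and the inner states have total mass $\gtrsim1$, which proves (b). In a birth-and-death chain, the mean commute time across an edge is the reciprocal of its flow. All passage times are therefore $\lesssim\ell G$, which proves (a). $\square$

In the tabular case the outcomes are prescribed, and we use a star instead of a path.

**Lemma 10.** *Let $\ell=1$ and $\lambda:=1/(8Kd)$. Let $A'$ arise from $A$ by replacing each reward $r$ with $\frac12+\lambda(r-\frac12)$. Suppose that $a^*\in A$ has a test $f$ and that $p_d^*\ge1/d$. There is a tabular MDP on $d$ states, with $A(d)=A'$ and one action in every other state, such that playing the image of $a^*$ gives mean passage times $\lesssim1/\tau$. Playing the image of a rejected action instead loses at least $\lambda\delta/3$ in average reward.*

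*Proof.* Since $|f_d|\le Kd$, the number
$$\rho_0:=\tfrac12+\lambda\big(r^*-\tfrac12-f_d-\delta\big)$$
lies in $[\frac14,\frac34]$. Put $h(i):=\lambda(f_i-f_d)$. A state $i<d$ moves to $d$ with probability $\beta_i:=1/(1+4|h(i)|)$ and otherwise stays. Its reward is $\rho_0+\beta_ih(i)\in[0,1]$.

Reward plus expected change of $h$ equals $\rho_0$ in the states $i<d$. In state $d$ it equals $\rho_0+\lambda(\delta+F(r,p))$ for the image of $(r,p)$. Rejected actions thus give average reward at most $\rho_0$.

Under the image of $a^*$, the mean return time to $d$ is
$$1+\sum_{i<d}p_i^*/\beta_i\le2+4\lambda(K+Kd)\le3 .$$
The average reward is therefore at least $\rho_0+\lambda\delta/3$. Passage from $i$ to $d$ takes mean time $1/\beta_i\lesssim1/\tau$. Passage from $d$ to $i$ takes mean time at most $3/\tau$, by Wald's identity. $\square$

### 4.2 Action Sets

We specify distributions by $p_1,\dots,p_k\le1/d$, so that $p_d\ge1/d$. Tests are specified as affine functions $c_0+\sum_{i\le k}c_ip_i$ vanishing at $p^*$. On $\Delta_d$ such a function equals $f\cdot p$, with $f_i=c_0+c_i$ for $i\le k$ and $f_d=c_0$. It is a test as soon as
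$$\sum_{i=1}^k|c_i|p_i^*\le K\ell/2. \tag{7}$$

*Proof of Theorem 8.* Put
$$\ell:=\max\{1,\lfloor m/c\rfloor\},\qquad\xi:=\frac m{2\sqrt D},\qquad\tau:=\frac\xi{2d},$$
where $c\ge d+3$ is a large constant depending on $d$. Then $\ell\asymp m$ and $\ln(1/\xi)\ge L/3$. For $n\ge3$ we have $\ell+2\le n$, and in the tabular case $\ell=1$. Moreover,
$$\ell^2/\xi\le\max\{2\sqrt D,\ 2D/c^2\}.$$
For large $c$ and $D_0$, the passage times in Lemmas 9 and 10, and hence the diameters, are at most $D$. Take $\delta$ to be a constant multiple of $\varepsilon$ large enough that the losses in these lemmas exceed $\varepsilon$. Choose $\varepsilon_0$ so that $\delta\le\frac18$.

A local rule's decision in $s_j$ is determined by $s_j$ and $A$. We may therefore choose $a_j$ and $f_j$ after seeing this decision. We argue with Lemma 9. For the tabular case, present $A'$ to the rule and use Lemma 10 instead.

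**Colors.** Let $A$ consist of all actions whose reward is a multiple of $\delta$ and whose coordinates $p_1,\dots,p_k$ lie in
$$\{d^{-1}(1-\delta/\ell)^t:t=0,1,\dots\}\cap[\xi/d,1/d].$$
Then $|A|\gtrsim\delta^{-1}(\ell L/\delta)^k$.

Of any two actions in $A$, one has a test rejecting the other. If their rewards differ, name them so that $r<r^*$ and use $f=0$. Otherwise name them so that $p_i<p_i^*$ for some $i\le k$, and use $\ell(p_i/p_i^*-1)$.

With fewer than $|A|$ colors, each inner state has two actions of the same color. Lemma 9 then gives policies violating Definition 1. Thus $C_d\gtrsim\varepsilon^{-d}(mL)^{d-1}$.

**Representatives.** It suffices to construct a set $A$ in which every action has a test rejecting all the others. A rule keeping fewer than $|A|$ actions omits some $a_j$ in each inner state, and Lemma 9 shows that it loses more than $\varepsilon$. Thus $R_d\ge|A|$.

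*The case $d\ge3$.* Put $M:=7k\ell$ and $\eta:=\sqrt{\delta/\ell}$. Let $u$ range over a grid of spacing $\sqrt{8\delta}$ in $[\frac12,1]$. Let $z_1,\dots,z_{k-1}$ range over
$$\{(1-\eta)^{2t}:t=0,1,\dots\}\cap[\xi,1],$$
and put $z_k:=1$. To $(u,z)$ assign the action
$$r=u,\qquad p_i=\frac{z_i}d\quad(i<k),\qquad p_k=\Big(1-\frac{u^2}{2M}\Big)\frac{(z_1\cdots z_k)^{1/k}}d .$$
All probabilities are at least $\tau$. The number of actions is
$$\gtrsim\delta^{-1/2}(L/\eta)^{k-1}\asymp\varepsilon^{-k/2}(\sqrt m\,L)^{k-1}.$$

For the action given by $(u^*,z^*)$, use the test
$$\frac{M-(u^*)^2/2}{u^*}\left[\frac{p_k}{p_k^*}-\frac1k\Big(1+\sum_{i<k}\frac{p_i}{p_i^*}\Big)\right].$$
It vanishes at $p^*$, and the sum in (7) is at most $4M\le K\ell/2$. To evaluate it at $(u,z)$, put
$$v:=u-u^*,\quad w_i:=\frac{z_i}{z_i^*},\quad y:=(w_1\cdots w_k)^{1/(2k)},\quad\omega:=\max_i\sqrt{w_i}-\min_i\sqrt{w_i},$$
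and let $\bar w$ be the arithmetic mean of $w_1,\dots,w_k$. Substitution gives
$$F=v(1-y^2)-\frac{v^2y^2}{2u^*}-\frac{M-(u^*)^2/2}{u^*}\,(\bar w-y^2).$$

Replacing the largest and the smallest $w_i$ by their geometric mean preserves the product and lowers the sum by $\omega^2$. The arithmetic–geometric mean inequality therefore gives $\bar w-y^2\ge\omega^2/k$. Since $w_k=1$, we also have $|1-y|\le\omega$. With $|v|\le\frac12$, it follows that
$$v(1-y^2)=v(1-y)^2+2vy(1-y)\le\tfrac92\omega^2+\tfrac14v^2y^2$$
and
$$v^2y^2\ge\tfrac12v^2-v^2(1-y)^2\ge\tfrac12v^2-\tfrac14\omega^2 .$$
Using $u^*\le1$, we conclude that
$$F\le-\tfrac18v^2-(7\ell-5)\omega^2\le-\tfrac18v^2-\ell\omega^2 .$$
If $u\ne u^*$, then $v^2\ge8\delta$. If $z\ne z^*$, then $\omega\ge\eta$. Every other action is therefore rejected.

*The case $d=2$.* Here take $\ell=1$ and $\tau=1/(2\sqrt D)$, which again gives passage times at most $D$. Put
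$$\Lambda:=\min\{\ln\sqrt D,\ 1/(3\delta)\}\ge1,\qquad\eta:=\sqrt{3\Lambda\delta}\le1 .$$
For each multiple $t$ of $\eta$ in $[0,\Lambda]$, take the action with $r=1-t/\Lambda$ and $p_1=e^{-t}/2$. For the action $t^*$ use the test $(1-p_1/p_1^*)/\Lambda$. Any other action has $v:=t^*-t$ with $|v|\ge\eta$, so
$$F=\frac{1+v-e^v}\Lambda\le-\frac{\eta^2}{3\Lambda}=-\delta .$$
There are at least $\Lambda/\eta\gtrsim\min\{1/\varepsilon,\sqrt{(\log D)/\varepsilon}\}$ actions. $\square$

*Remark.* Keeping averages of actions, an option mentioned in (Ortner, 2010), does not lower the order of $R_d$. If fewer than $|A|$ mixtures are kept, some action has weight at most $\frac12$ in all of them. Its test rejects every retained mixture with margin $\delta/2$.

## 5 DISCUSSION AND PROBLEMS

Slow passage between states is an obstacle to every local notion of similarity, but its cost is much smaller than the $1$-norm suggests. With three states, for example, the right number of representatives is $\Theta(\varepsilon^{-1}\log D)$. A polynomial cost arises only when there are enough states for small errors to add up along a path, and about $\sqrt D$ states already produce the full effect.

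We have not determined the dependence of the constants on $d$, and we have not studied the time needed to compute the representatives. Both matter when the number of outcomes is large.

Our lower bounds hide information in transitions that the rule cannot see. If all transitions are known and only state rewards are unknown, the states can coordinate their selections. It would be interesting to know whether, for fixed $d$ and $\varepsilon$, a number of actions nearly linear in $n$ then suffices for the whole MDP.
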